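\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\ip}[2]{\left\langle #1\,,\,#2\right\rangle}

\begin{document}

\title{On irreducibility and generalized Walsh bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dutkay, Picioroaga and Silvestrov proved that, in a representation of the Cuntz algebra $\mathcal O_N$, the orbit of a unit vector fixed by the first isometry is an orthonormal basis (ONB) if and only if the representation is irreducible. We give a short, self-contained proof. One algebraic identity yields both the orthonormality of the orbit and, when the orbit is complete, the triviality of the commutant. We then recover the generalized Walsh bases of $L^2[0,1]$ and the permutative model of their representations.
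\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The Walsh system \cite{Wal23} is an orthonormal basis (ONB) of $L^2[0,1]$ made of step functions on dyadic intervals. Chrestenson \cite{Chr55} extended it to base $N$ using roots of unity. Dutkay, Picioroaga and Song \cite{DPS14} found that every unitary matrix with first row $(N^{-1/2},\dots,N^{-1/2})$ produces such a basis, as the orbit of the function $1$ under a family of Cuntz isometries.

The main structural theorem of Dutkay, Picioroaga and Silvestrov \cite[Theorems 2.1 and 2.3]{DPS19} says that an orbit of this kind is an ONB exactly when the representation is irreducible, and identifies the Walsh representations with a model on a space of words. Their proof establishes orthonormality by a case analysis, following \cite[Lemma 5]{PW17}. It then obtains irreducibility from the description of the commutant in \cite[Theorem 5.1]{BJKW00}. Other proofs of irreducibility are contained in \cite{BJ99,Kaw05,DHJ15}.

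The point of this note is that irreducibility needs no separate argument. If two words are first padded with zeros to the same length, orthonormality becomes a single cancellation. That cancellation still works with an operator from the commutant placed in the middle, and it shows that the operator has a scalar matrix.

Section \ref{s2} proves the equivalence in this way. Section \ref{s3} applies it to the Walsh representations and their model, and includes proofs of the two results that \cite{DPS19} quotes from \cite{DPS14}. Section \ref{s4} compares the argument with earlier ones. No result from the references is used in the proofs. Statement numbers in citations refer to the arXiv versions.

We now fix the notation. Let $N\geq2$. A representation of the Cuntz algebra $\mathcal O_N$ \cite{Cun77} on a Hilbert space $H$ is a family of bounded operators $S_0,\dots,S_{N-1}$ satisfying
\begin{equation}\label{iso}
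S_i^*S_j=\delta_{i,j}I,\quad(i,j=0,\dots,N-1),
\end{equation}
and
\begin{equation}\label{sum}
\sum_{i=0}^{N-1}S_iS_i^*=I.
\end{equation}
A family $(S_i)$ is \emph{irreducible} if $\{0\}$ and $H$ are the only closed subspaces invariant under all $S_i$ and $S_i^*$.

A \emph{word} is a finite string $\alpha=\alpha_1\dots\alpha_p$ of digits from $\{0,\dots,N-1\}$. We write $S_\alpha=S_{\alpha_1}\cdots S_{\alpha_p}$, and $S_\emptyset=I$ for the empty word. Let $\Omega$ consist of the empty word and the words whose last digit is not $0$. Every word is, in exactly one way, an element of $\Omega$ followed by a possibly empty string of zeros. So if $S_0v=v$, the \emph{orbit} of $v$ is
$$\{S_\alpha v:\alpha\text{ a word}\}=\{S_\omega v:\omega\in\Omega\}.$$

Finally, let $A=(a_{ik})_{i,k=0}^{N-1}$ be a unitary matrix with $a_{0k}=1/\sqrt N$ for all $k$. Let $m_i$ be the function equal to $\sqrt N a_{ik}$ on $[k/N,(k+1)/N)$. The \emph{Walsh operators} of $A$ act on $L^2[0,1]$ by $S_if(x)=m_i(x)f(Nx\bmod1)$, that is,
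\begin{equation}\label{walsh}
(S_if)\left(\frac{k+t}{N}\right)=\sqrt N\,a_{ik}f(t),\quad(0\leq t<1,\ i,k=0,\dots,N-1).
\end{equation}
They satisfy $S_01=1$, and the orbit of $1$ is the \emph{generalized Walsh system} of $A$.

\section{Orthonormal bases and irreducible representations}\label{s2}

In this section $S_0,\dots,S_{N-1}$ are bounded operators on a Hilbert space $H$ that satisfy \eqref{iso}, and $v$ is a unit vector with $S_0v=v$. We do not need to assume \eqref{sum}, or that $H$ is separable.

\begin{lemma}\label{lem}
If a bounded operator $T$ commutes with every $S_i$, then
\begin{equation}\label{key}
\ip{TS_\omega v}{S_\gamma v}=\delta_{\omega,\gamma}\ip{Tv}{v},\quad(\omega,\gamma\in\Omega).
\end{equation}
\end{lemma}

\begin{proof}
Append zeros to $\omega$ and $\gamma$ to get words $\alpha$ and $\beta$ of the same length $p$. Then $S_\alpha v=S_\omega v$ and $S_\beta v=S_\gamma v$, and $\alpha=\beta$ if and only if $\omega=\gamma$. Cancelling from the middle with \eqref{iso},
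$$S_\beta^*TS_\alpha=S_{\beta_p}^*\cdots S_{\beta_1}^*S_{\alpha_1}\cdots S_{\alpha_p}T=\delta_{\alpha,\beta}T.$$
Apply both sides to $v$ and take the inner product with $v$.
\end{proof}

With $T=I$, the lemma says that $(S_\omega v)_{\omega\in\Omega}$ is orthonormal. In particular, this family lists the orbit of $v$ without repetitions. The next theorem therefore contains \cite[Theorem 2.3]{DPS19}.

\begin{theorem}\label{main}
For $(S_i)$ and $v$ as above, the following are equivalent:
\begin{enumerate}
\item $(S_\omega v)_{\omega\in\Omega}$ is an ONB of $H$.
\item The family $(S_i)$ is irreducible.
\end{enumerate}
When these conditions hold, so does \eqref{sum}.
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). The orthogonal projection $P$ onto a closed subspace invariant under all $S_i$ and $S_i^*$ commutes with every $S_i$. By \eqref{key}, its matrix in the given ONB is $\ip{Pv}{v}$ times the identity matrix. A scalar projection is $0$ or $I$.

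(ii) $\Rightarrow$ (i). Let $K\neq\{0\}$ be the closed span of the orbit. It is invariant under every $S_i$. Since $v=S_0v$, each vector of the orbit has the form $S_ju$ with $u$ in the orbit, and $S_i^*S_ju=\delta_{i,j}u\in K$. So $K$ is also invariant under every $S_i^*$. Hence $K=H$, and the orthonormal family $(S_\omega v)_{\omega\in\Omega}$ is complete.

For the last assertion, $\sum_iS_iS_i^*$ fixes each vector $S_ju$ by \eqref{iso}, so it fixes every vector of the ONB.
\end{proof}

\begin{remark}
Lemma \ref{lem} does not require $T$ to commute with the adjoints. Thus, under (i), every bounded operator commuting with $S_0,\dots,S_{N-1}$ is scalar.
\end{remark}

\section{The generalized Walsh representations}\label{s3}

By Theorem \ref{main}, in a concrete example with a fixed vector it suffices to check \eqref{iso} and the completeness of the orbit. No formula for the adjoints is needed. We begin with the Walsh operators. The Cuntz relations and the ONB property below are due to \cite{DPS14}, and the irreducibility appears in \cite[Theorem 5.19]{DHJ15}. For completeness of the orbit we use the classical dimension count for Walsh functions; for general $A$, compare \cite[Section 3]{DPS19} and \cite[Section 13.11]{Epi26}.

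\begin{theorem}\label{thwalsh}
The operators \eqref{walsh} define an irreducible representation of $\mathcal O_N$, and $(S_\omega1)_{\omega\in\Omega}$ is an ONB of $L^2[0,1]$.
\end{theorem}

\begin{proof}
Substituting $x=(k+t)/N$ on each interval $[k/N,(k+1)/N)$ gives
$$\ip{S_jf}{S_ig}=\sum_{k=0}^{N-1}a_{jk}\overline{a_{ik}}\ip{f}{g}=\delta_{i,j}\ip{f}{g},\quad(f,g\in L^2[0,1]),$$
which is \eqref{iso}.

Let $V_p$ be the $N^p$-dimensional space of functions constant on each interval $[k/N^p,(k+1)/N^p)$. We have $1\in V_0$, and $S_iV_p\subseteq V_{p+1}$ by \eqref{walsh}. So $V_p$ contains the $N^p$ vectors $S_\alpha1$ with $\alpha$ of length $p$. They are orthonormal by \eqref{iso}, hence they span $V_p$. The union of the spaces $V_p$ is dense in $L^2[0,1]$, since its elements approximate every continuous function uniformly. Thus the orbit of $1$, which is orthonormal by Lemma \ref{lem}, is an ONB. Theorem \ref{main} gives \eqref{sum} and irreducibility.
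\end{proof}

We turn to the permutative model of \cite[Theorem 2.1]{DPS19}. For a digit $i$ and $\omega\in\Omega$, let $i\cdot\omega\in\Omega$ be the concatenation $i\omega$, except that $0\cdot\emptyset=\emptyset$. On the standard basis $(e_\omega)$ of $l^2(\Omega)$, set
\begin{equation}\label{model}
s_ie_\omega=e_{i\cdot\omega},\quad(\omega\in\Omega,\ i=0,\dots,N-1).
\end{equation}

\begin{theorem}\label{thmodel}
Formula \eqref{model} defines an irreducible representation of $\mathcal O_N$. For the Walsh operators of any matrix $A$ as above, the assignment $S_\omega1\mapsto e_\omega$, $\omega\in\Omega$, extends to a unitary $W:L^2[0,1]\to l^2(\Omega)$ with $WS_iW^*=s_i$ for all $i$.
\end{theorem}

\begin{proof}
The map $(i,\omega)\mapsto i\cdot\omega$ is injective, so the $s_i$ are isometries with orthogonal ranges, which is \eqref{iso}. Also $s_0e_\emptyset=e_\emptyset$, and $s_\omega e_\emptyset=e_\omega$ for $\omega\in\Omega$. Theorem \ref{main} gives the first assertion.

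By Theorem \ref{thwalsh}, $W$ carries one ONB onto another, so it is unitary. Since
$$WS_iS_\omega1=WS_{i\cdot\omega}1=e_{i\cdot\omega}=s_iWS_\omega1,\quad(\omega\in\Omega),$$
we have $WS_i=s_iW$.
\end{proof}

\section{Comparison with earlier proofs}\label{s4}

The implication (ii) $\Rightarrow$ (i) of Theorem \ref{main} and the intertwining property of $W$ are proved here as in \cite{DPS19}. The simplification concerns orthonormality and the implication (i) $\Rightarrow$ (ii). In each of the following proofs the ONB is available first, and a second argument then gives irreducibility.

\begin{itemize}
\item In \cite{DPS19}, the representation is transferred to the model \eqref{model}. The commutant is then identified with the fixed points of a completely positive map, by \cite[Theorem 5.1]{BJKW00}.

\item In \cite[Theorem 5.19]{DHJ15}, one uses a projection-valued measure on infinite words, computes its atoms, and applies a description of the intertwiners of atomic representations.

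\item In \cite[Theorem 2.7]{BJ99}, basis vectors are coded by infinite words. Monomials $S_\alpha S_\beta^*$ are then constructed that send one basis vector to another and annihilate a prescribed finite set of the others.

\item The shortest earlier route known to us is Kawamura's \cite[Proposition 2.2, Lemma 4.1 and Proposition 4.3(i)]{Kaw05}, specialized to a fixed vector. After constructing the ONB, one expands in it to prove that $(S_0^*)^ny\to0$ for all $y\perp v$. One then uses cyclicity to move a given nonzero vector to one of the form $v+y$, passes to the limit to reach $v$, and concludes by cyclicity again.
\end{itemize}

The last three works treat wider classes of representations. Even in the present case, however, their arguments contain a step beyond orthonormality: a spectral decomposition, a separation of basis vectors, or a convergence lemma. In Section \ref{s2} that step is absent, because orthonormality and irreducibility are the cases $T=I$ and $T=P$ of \eqref{key}. Padding also removes the separate treatment of prefixes in the orthonormality proof of \cite[Lemma 2.2]{DPS19}.

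The ingredients of Lemma \ref{lem} are known. Cancellation of words of equal length goes back to \cite{Cun77}. Words are lengthened without changing their action on a given vector in the proofs of \cite[Theorem 2.7]{BJ99} and \cite[Lemma 4.4]{Kaw05}. The block diagonal form of an intertwiner with respect to words of a fixed length is recorded in \cite[Proposition 2.10]{DHJ15}. The contribution of this note is to combine them in the single identity \eqref{key}, which makes the second argument unnecessary.

\end{document}
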